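# Locating a jump over a critical Besov background in a random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a regression function that is the sum of an interior jump of size at least $\delta$ and a background of seminorm at most $C$ in the critical Besov space $B^{1/p}_{p,q}$, $1<p,q<\infty$. Such a background can be unbounded on every interval. Assume normal errors and a Hölder design density bounded away from zero. At any fixed confidence level above $1/2$, the minimax error for the jump point is, up to constants,
$$\min\Big\{1,\ \frac{1+\sigma^2/\delta^2}{n}\exp\big[(2^{1-1/p}C/\delta)^q\big]\Big\}.$$
It is attained by summing Haar coefficients of the rank-transformed data over scales, with no knowledge of $p$, $q$, $C$ or the design density. The absolute jump size, over a bounded range, has minimax risk $(1+o(1))C(\log n)^{-1/q}$. Some shrinking jumps can be located at a polynomial rate although no test for their presence does asymptotically better than guessing. For $p=q$ and continuous backgrounds, the rate $1/n$ holds on the probability scale of every doubling design. Under a deterministic design, no estimator of the jump point is uniformly consistent.

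*Keywords:* Change point; Continuous wavelet transform; Critical Besov space; Design transformation; Doubling measure; Minimax rate; Random design.

---

## 1. Introduction

Consider the random design regression model
$$Y_i=g(X_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$
where the $X_i$ are independent with distribution function $F$ on $[0,1]$, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ errors, independent of the design. The regression function is
$$g=f+\Delta 1_{[\tau,1]}, \tag{2}$$
and we call $f$ the background.

Park and Kim (2006) estimate $\tau$ and $\Delta$ from a wavelet transform of the rank-transformed data, remove the jump, and estimate $f$ over a ball of the Besov space $B^s_{p,q}$. The indices allowed in their risk bound reach the line $sp=1$. Their estimator of $\tau$, however, is analysed under a Hölder condition on both sides of the jump, which the Besov assumption supplies only when $sp>1$. This paper asks what can be learned about the jump on the line $sp=1$ itself.

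There is reason to expect very little. For $1<q<\infty$, the space $B^{1/p}_{p,q}$ contains $\log\log(e/|x-x_0|)$. A ball in it also contains bumps of a fixed height and arbitrarily small width. The one-sided limits that normally define a jump need not exist. Nevertheless, we show that the jump point can be estimated at the rate $1/n$, as it can over a constant background. The roughness is paid for by an exponential factor, which we determine up to a constant. The jump size, in contrast, can be estimated only at a logarithmic rate.

Section 2 defines the problem, discusses earlier estimators and gives the minimax error for the jump point. Section 3 treats the size and the presence of the jump. Section 4 considers singular designs, deterministic designs and the endpoint $q=\infty$. Concluding remarks are in Section 5 and proofs are in Section 6.

## 2. Jump point estimation

### 2.1. Critical backgrounds

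Let $1<p<\infty$ and $1<q\le\infty$, with conjugate exponents $p'$ and $q'$. Write $d\nu=dh/h$. For $f\in L^p[0,1]$, put
$$\omega_f(h)=\Big(\frac1h\int_0^{1-h}|f(x+h)-f(x)|^p\,dx\Big)^{1/p},\qquad |f|_{p,q}=\|\omega_f\|_{L^q(\nu)}, \tag{3}$$
with $\omega_f(h)=0$ for $h\ge1$. This is the usual difference seminorm of $B^{1/p}_{p,q}$, and all explicit constants below refer to it. In particular,
$$|f|_{p,p}^p=\frac12\iint\frac{|f(x)-f(y)|^p}{|x-y|^2}\,dx\,dy,$$
so $p=q=2$ gives the Sobolev space $H^{1/2}$.

Fix $Q=[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+<1$. Let $\mathcal G(C,\delta)$ be the class of functions (2) with
$$|f|_{p,q}\le C,\qquad |\Delta|\ge\delta,\qquad \tau\in Q.$$
For a nonconstant step function, $\omega$ is a positive constant near $h=0$. Hence $\tau$ and $\Delta$ are identifiable when $q<\infty$.

Except in Theorem 4 and Proposition 5, the design satisfies the following condition.

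**(D)** $F$ has a density $\rho$ with $A^{-1}\le\rho\le A$ and $|\rho(x)-\rho(y)|\le A|x-y|^\beta$, for some $A\ge1$ and $0<\beta\le1$.

### 2.2. Discussion of earlier estimators

The rate $1/n$ for a jump in an otherwise Lipschitz or Hölder function is classical. See Korostelev (1987), Müller and Song (1997), Raimondo (1998) and Gijbels, Hall and Kneip (1999). Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger et al. (2008) give minimax theory for indirect observations, including Sobolev-type backgrounds. To our knowledge, the existing minimax results all concern backgrounds strictly above the critical smoothness. Such backgrounds are uniformly almost constant on small intervals.

Wang (1995) and Park and Kim (2006) maximize the continuous wavelet transform at one scale $h\to0$. The latter obtain the error $O_p(n^{-1}(\log n)^\eta)$, $\eta>1$, for a jump. One scale is not enough here. A tent of height $4\delta$ and half-width $h$ has seminorm at most $c_{p,q}\delta$, whatever the value of $h$; see (20). At scale $h$, its Haar transform reaches twice the height produced by a jump of size $\delta$. Thus, for large $C/\delta$, the maximum can be moved anywhere in $Q$ even without noise.

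What distinguishes the jump is that it appears at every scale. We therefore add the transform over scales, an idea that goes back to Lukács (1920). He recovered a jump from the logarithmic growth of conjugate Fourier sums; see also Gelb and Tadmor (1999). Poliakovsky (2017) showed that, for bounded functions of bounded variation, the small-scale limit of the integrals in (3) measures exactly the jumps. These works identify jumps from a known function or from its Fourier coefficients. We need a uniform bound from finitely many noisy point values.

### 2.3. Design transformation and comparison across scales

As in Hall, Park and Turlach (1998), we replace the design by its ranks. Let $X_{(1)}<\dots<X_{(n)}$ be the order statistics and $Y_{[i]}$ their concomitants. For $1\le k<n$ and $r\ge1$, define
$$D_r(k)=\frac1r\sum_{i:\ 1\le i\le k<i+r\le n}\big(Y_{[i+r]}-Y_{[i]}\big).$$
Away from the boundary, this is the mean of the $r$ responses after rank $k$ minus the mean of the $r$ responses up to rank $k$. Given an integer $m\ge1$, put
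$$T(k,d)=\sum_{m\le r<d}w_rD_r(k),\qquad w_r=\log(1+1/r). \tag{4}$$

Let $\mathcal K$ be the set of multiples of $m$ in $[1,n-1]$. For $k,l\in\mathcal K$, say that $l$ *challenges* $k$ if
$$|T(l,|k-l|)|\ge|T(k,|k-l|)|.$$
Two candidates are thus compared only on the scales that separate them. Let $\lambda(k)$ be the largest distance from $k$ to one of its challengers, and let $\hat k$ be the smallest minimizer of $\lambda$. Define
$$\hat\tau=X_{(\hat k)},$$
with $\hat\tau=1/2$ if $\mathcal K$ is empty. This way of combining pairwise tests is taken from Birgé (2006). The estimator can be computed in $O(n^2)$ operations.

**Theorem 1.** *Let $1<p,q<\infty$ and $0<\gamma<1/2$, and assume (D). Put*
$$K=\big(2^{1/p'}C/\delta\big)^q,\qquad r_n=\min\Big\{1,\ \frac{1+\sigma^2/\delta^2}{n}\,e^{K}\Big\}.$$

*(a) If $\sigma^2\le Lm\delta^2$ for a constant $L$, then*
$$\sup_{g\in\mathcal G(C,\delta)}P\big(|\hat\tau-\tau|>c_1me^K/n\big)\le\gamma.$$

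*(b) Every estimator $\tilde\tau$ satisfies*
$$\sup_{g\in\mathcal G(C,\delta)}P\big(|\tilde\tau-\tau|\ge c_2r_n\big)\ge\gamma.$$

*The positive constants $c_1,c_2$ depend only on $p,q,A,\beta,Q,\gamma$ and, for $c_1$, on $L$. They do not depend on $n,m,\sigma,\delta$ or $C$.*

Taking $m=\lceil1+\sigma^2/\delta^2\rceil$ shows that $r_n$ is the minimax error in every regime. For $H^{1/2}$, the price of the background is the factor $\exp(2C^2/\delta^2)$. The lower bound uses continuous, piecewise linear backgrounds. It therefore does not depend on admitting irregular functions into the class.

**Remark 1.** With $m=1$ the estimator has no tuning parameter. If $\sigma/\delta$ is bounded, it attains the order $r_n$ simultaneously for all $p,q\in(1,\infty)$ and all $C$.

**Remark 2.** Let $1\le p,q\le\infty$, and suppose that either $s>1/p$, or $s=1/p>0$ and $q<\infty$. Then $B^s_{p,q}[0,1]$ embeds in $B^{1/P}_{P,P}[0,1]$ for large finite $P$ (Triebel, 1983). So, under (D) and for fixed $\delta$ and $\sigma$, the estimator with $m=1$ has error $O_p(1/n)$ uniformly over each ball of any of these spaces. For $s<1/p$ the space contains step functions, and $\tau$ is not identifiable in large balls. The endpoint $s=1/p$, $q=\infty$ is treated for $1<p<\infty$ in Proposition 6.

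## 3. The size and the presence of the jump

In this section $1<p,q<\infty$, condition (D) holds, and $C>0$ and $\sigma>0$ are fixed.

### 3.1. Estimation of the size

Take $m=\lceil\log n\rceil$ in (4), and estimate $|\Delta|$ by
$$\hat S=\frac{\max_{k\in\mathcal K}|T(k,n)|}{\log(n/m)}.$$

**Theorem 2.** *Fix $0\le\delta<\bar\Delta<\infty$. Then*
$$\inf_{\tilde S}\ \sup_{g\in\mathcal G(C,\delta),\ |\Delta|\le\bar\Delta}E\big|\tilde S-|\Delta|\big|=\frac{C}{(\log n)^{1/q}}+O\Big(\frac1{\log n}\Big),$$
*and the maximal risk of $\hat S$ has the same expansion. The lower bound holds even if $\tau$ is known.*

Over Hölder backgrounds, the size can be estimated at a polynomial rate. Theorems 1 and 2 show that passing to the critical line destroys this rate, while the rate for the location survives.

### 3.2. Location without detection

**Corollary 3.** *Let $\delta_n=\alpha C(\log n)^{-1/q}$ with $\alpha>0$ fixed.*

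*(a) A uniformly consistent estimator of $\tau$ over $\mathcal G(C,\delta_n)$ exists if and only if $\alpha>2^{1/p'}$. In that case the minimax error, in the sense of Theorem 1, is of order*
$$n^{-1+(2^{1/p'}/\alpha)^q}(\log n)^{2/q}.$$

*(b) Consider testing $|g|_{p,q}\le C$ against $g\in\mathcal G(C,\delta_n)$. The smallest possible sum of the two maximal error probabilities tends to $0$ if $\alpha>2$, and to $1$ if $\alpha<2$.*

Hence, for $2^{1-1/p}<\alpha<2$, a jump that is known to exist can be located at a polynomial rate, although its existence cannot be tested. The reason is that hiding a jump requires the background to imitate one step, whereas moving it requires the background to imitate two.

## 4. Other designs and the endpoint $q=\infty$

Call $F$ *doubling* with constant $A$ if the probabilities of any two adjacent subintervals of $[0,1]$ of equal length are within a factor $A$ of each other. Such an $F$ is continuous and strictly increasing. Its density may vanish or be unbounded, and $F$ may be singular.

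**Theorem 4.** *Let $1<p=q<\infty$ and $0<\gamma<1/2$. Suppose that $F$ is doubling with constant $A$ and that $\sigma^2\le Lm\delta^2$. For every $g\in\mathcal G(C,\delta)$ with continuous background,*
$$P\Big(|F(\hat\tau)-F(\tau)|>\frac{c\,m}{n}\exp\{c(C/\delta)^p\}\Big)\le\gamma,$$
*where $c$ depends only on $p,A,Q,L,\gamma$.*

Continuity is assumed only to give $f$ a meaning at the points of a singular design, and no modulus of continuity enters the bound. The theorem rests on the known quasisymmetric invariance of $B^{1/p}_{p,p}$ (Bourdon and Pajot, 2003; Koskela, Yang and Zhou, 2011). It shows that the design transformation needs no smoothness of $F$ at the critical index.

The design does have to be random.

**Proposition 5.** *Let $1<p,q<\infty$ and $C,\delta>0$, and let $x_1,\dots,x_n$ be any deterministic design. There are two members of $\mathcal G(C,\delta)$, with continuous backgrounds and jump points $\tau_-$ and $\tau_+$, that agree at every $x_i$.*

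This reflects the fact that points have zero capacity in these spaces (Adams and Hedberg, 1996). At $q=\infty$, the exponential factor of Theorem 1 becomes a threshold.

**Proposition 6.** *Let $1<p<\infty$ and $q=\infty$, and assume (D). Put $\vartheta=2^{1/p'}C/\delta$. If $\vartheta<1$, Theorem 1(a) holds with $K=0$ and with $c_1$ depending also on $\vartheta$. If $\vartheta\ge1$, then $\tau$ is not identifiable in $\mathcal G(C,\delta)$.*

## 5. Concluding remarks

For $1<p,q<\infty$ and designs satisfying (D), we have found the minimax error for a jump point over a critical Besov ball up to constants. We have also found the minimax risk for the absolute jump size, with its exact constant. One statistic, the Haar transform of the concomitants summed over scales, gives both.

The bounds for the location are at a fixed confidence level, and we have not proved moment bounds. We have not determined the exact dependence on $C/\delta$ when $p=1$ or $q=1$, or under a general doubling design. Several jumps are also left for future work.

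## 6. Proofs

Unless stated otherwise, $c$ is a positive constant that depends only on $p,q,A,\beta,Q,L$ and may change from line to line. Write $\omega=\omega_f$ and $B=\sup_h\omega(h)$. Superscripts $f$, $\mathrm{st}$ and $\varepsilon$ on $D_r$ and $T$ indicate that the responses are replaced by the values of $f$, the values of $1_{[\tau,1]}$, and the errors, respectively.

### 6.1. The Haar transform of the background

For $t\in[0,1]$ and $h>0$, let $I_h(t)=[t-h,t]\cap[0,1-h]$ and
$$\mathcal D_h(t)=\frac1h\int_{I_h(t)}\{f(x+h)-f(x)\}\,dx.$$
If the points $t_j$ are at least $h$ apart, the sets $I_h(t_j)$ overlap at most in endpoints. Hölder's inequality then gives
$$\sum_j|\mathcal D_h(t_j)|^p\le\omega(h)^p. \tag{5}$$
Applying Hölder's inequality on the symmetric difference of $I_h(t)$ and $I_h(t')$ gives
$$|\mathcal D_h(t)-\mathcal D_h(t')|\le B\,(2|t-t'|/h)^{1/p'}. \tag{6}$$
By the triangle inequality, $\omega(h)\le\omega(u)+\omega(h-u)$ for $0<u<h$. Averaging over $u\in[h/3,2h/3]$ gives
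$$\omega(h)\le4\int_{h/3}^{2h/3}\omega\,d\nu. \tag{7}$$
In particular, $B\le4|f|_{p,q}$.

Fix $\eta>0$. For $t\in[0,1]$ with $|t-\tau|\ge\eta$, define the margin
$$H(t)=\int_\eta^{|t-\tau|}\big\{1-|\mathcal D_h(\tau)|-|\mathcal D_h(t)|\big\}\,d\nu(h).$$

**Lemma 7.** *Let $1<q<\infty$ and suppose that $(2^{1/p'}|f|_{p,q})^q\le K$.*

*(a) We have $H(t)\ge q^{-1}\{\log(|t-\tau|/\eta)-K\}+(c^{-1}B^q-c)_+$.*

*(b) For $x\ge0$, the set $S_x=\{t:|t-\tau|\ge\eta e^K,\ H(t)\le x\}$ can be covered by at most $c(1+x)$ intervals of length $\eta e^{cx}$.*

*Proof.* Put $W=2^{1/p'}\omega$ and $I=[\eta,|t-\tau|]$. Then $\int W^q\,d\nu\le K$. By (5),
$$|\mathcal D_h(\tau)|+|\mathcal D_h(t)|\le W(h)\quad\text{for }h\in I.$$
The function $J(w)=w^q/q+1/q'-w$ is nonnegative, and $J(w)\ge c^{-1}w^q$ for $w\ge2$. Since $1-W=(1-W^q)/q+J(W)$,
$$H(t)\ge\frac{\nu(I)-K}{q}+\int_IJ(W)\,d\nu+\frac1q\int_{I^c}W^q\,d\nu\ge\frac{\nu(I)-K}{q}+\frac Vc,$$
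where $V=\int_{\{W>2\}}W^q\,d\nu$. By (7), $B\le4(2+V^{1/q})$. This proves (a).

By (a), every $t\in S_x$ satisfies $\eta e^K\le|t-\tau|\le\eta e^{K+qx}$. So $S_x$ meets at most $c(1+x)$ of the one-sided shells
$$2^j\eta e^K\le\pm(t-\tau)<2^{j+1}\eta e^K,\qquad j\ge0.$$
Let $t,t'\in S_x$ lie in the same shell, and suppose that $u=|t-t'|\ge\eta$. Then $u\le|t-\tau|$ and $u\le|t'-\tau|$. Write
$$H(t)=\frac1q\int_I(1-W^q)\,d\nu+\int_I\Big\{\frac1{q'}+\frac{W^q}q-|\mathcal D_h(\tau)|-|\mathcal D_h(t)|\Big\}d\nu.$$
The first term is nonnegative because $\nu(I)\ge K$, and the second integrand is nonnegative on $I$. Thus $H(t)$ is at least the second integral restricted to $[\eta,u]$. The same holds for $t'$.

For $h\le u$, the three points $\tau,t,t'$ are at least $h$ apart. By (5) and Hölder's inequality,
$$|\mathcal D_h(\tau)|+\tfrac12|\mathcal D_h(t)|+\tfrac12|\mathcal D_h(t')|\le\chi W(h),\qquad \chi=\big(\tfrac12+2^{-p'}\big)^{1/p'}<1.$$
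Averaging the bounds for $t$ and $t'$, and using $w^q/q-\chi w\ge-\chi^{q'}/q'$, we obtain
$$x\ge\frac{1-\chi^{q'}}{q'}\log(u/\eta).$$
Hence the part of $S_x$ in each shell has diameter at most $\eta e^{cx}$. ∎

### 6.2. The effect of the design transformation

The next lemma shows that sampling and ranking change the summed transform by an amount that does not grow with the number of scales.

**Lemma 8.** *Assume (D). There is a nonnegative function $R$ of the design, with $ER\le cB$, such that almost surely*
$$|T^f(k,d)|\le\int_{m/n}^{d/n}|\mathcal D_h(X_{(k)})|\,d\nu(h)+R$$
*for all $1\le k<n$ and $m\le d\le n$.*

*Proof.* Fix an integer $r\le n/(4A)$ and put $\theta=\theta_r=r^{-1/2}+(r/n)^\beta$. Write $t=X_{(k)}$, and call $h$ *admissible* for $k$ if $r\le nh\rho(t)\le r+1$. An admissible $h$ satisfies $r/(An)\le h\le2Ar/n\le1/2$. We first show that
$$R_r:=\sup_{k,\ h\text{ admissible}}|D_r^f(k)-\mathcal D_h(t)|\quad\text{satisfies}\quad ER_r\le cB\theta_r^{1/(2p)}. \tag{8}$$

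*Step 1: binning.* Divide $[0,1]$ into equal bins of width $v=1/\lceil n/(r\sqrt\theta)\rceil$. Then $\sqrt\theta\,r/(2n)\le v\le\sqrt\theta\,r/n$. Let $\bar f$ be the function of bin averages of $f$. We have
$$\bar f=\text{const}+\sum_ja_j1_{[z_j,1]},\qquad z_j=jv,\quad a_j=\mathcal D_v(z_j).$$
By (5) and Jensen's inequality,
$$\sum_j|a_j|^p\le B^p,\qquad \|f-\bar f\|_p^p\le\frac2v\int_0^vu\,\omega(u)^p\,du\le vB^p. \tag{9}$$
The contribution of $f-\bar f$ to $\mathcal D_h(t)$ is at most $2B(v/h)^{1/p}$. Its contribution to $D_r^f(k)$ is at most
$$2\Big\{r^{-1}\sum_i|f-\bar f|^p(X_i)\Big\}^{1/p}$$
for all $k$, and this has expectation at most $2B(Anv/r)^{1/p}$. Both bounds are at most $cB\theta^{1/(2p)}$.

*Step 2: a single step.* Fix $z\in(0,1)$ and let $k_z=\#\{i:X_i<z\}$. Counting terms shows that, for the function $1_{[z,1]}$ and $r\le n/2$,
$$D_r(k)=\min\{u_1,1-u_2,u_3\}, \tag{10}$$
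where
$$u_1=1\wedge\frac{k\wedge k_z}r,\qquad u_2=1\wedge\frac{|k-k_z|}r,\qquad u_3=1\wedge\frac{n-(k\vee k_z)}r.$$
Similarly, for $h\le1/2$, its transform $\mathcal D_h(t)$ equals $\min\{u_1',1-u_2',u_3'\}$. Here $u_i'=1\wedge(|J_i|/h)$, and
$$J_1=[0,t\wedge z],\qquad J_2=[t\wedge z,t\vee z],\qquad J_3=[t\vee z,1].$$
Let $N(J)$ be the number of design points in $J$. The numerator in $u_i$ differs from $N(J_i)$ by at most one. Denote the absolute difference between the two minima by $e_z(k,h)$.

Put $b=8Ar/n$, so that $b\ge4h$. Let $V_z=[z-b,z+b]\cap[0,1]$ and
$$\zeta_z=r^{-1}\sup_{J\subset V_z}|N(J)-nF(J)|,$$
where $J$ ranges over intervals and $F(J)$ is the probability of $J$. The count $N(V_z)$ is binomial with mean at most $cr$. Conditioning on it and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\zeta_z\|_{L^{2p}}\le cr^{-1/2}$.

Suppose first that $|t-z|\le b/2$. By (D) and admissibility, every interval $J\subset V_z$ satisfies
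$$\big|N(J)/r-|J|/h\big|\le\zeta_z+c(r/n)^\beta+c/r\le\zeta_z+c\theta.$$
If $J_i\subset V_z$, it follows that $|u_i-u_i'|\le\zeta_z+c\theta$. Otherwise $J_i$ contains a subinterval of $V_z$ of length $b/2\ge h$. Then $u_i'=1$ and $u_i\ge1-\zeta_z-c\theta$, so the same bound holds.

Suppose next that $|t-z|>b/2$. Then $u_2'=1$, and $J_2$ contains a subinterval $J\subset V_z$ with $nF(J)\ge4r$. Hence $u_2\ge1-\zeta_z$. In both cases,
$$e_z(k,h)\le\zeta_z+c\theta.$$

Moreover, $e_z(k,h)=0$ if $|t-z|>b+G_z$, where
$$G_z=\max\{|X_{(l)}-z|:|l-k_z|<r\}$$
and the maximum of an empty set is $0$. If $G_z>yb$ with $y\ge1$, then one of the intervals $[z-yb,z]$ and $[z,z+yb]$ lies in $[0,1]$ and contains fewer than $r$ design points. Its expected count is at least $8yr$. Chernoff's bound therefore gives $P(G_z>yb)\le2e^{-y}$.

Combining these facts and using the Cauchy–Schwarz inequality, we have
$$e_z(k,h)\le\frac{\xi_z}{(1+|t-z|/b)^2},\qquad \xi_z=(\zeta_z+c\theta)(2+G_z/b)^2,\qquad \|\xi_z\|_{L^p}\le c\theta. \tag{11}$$

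*Step 3: summation.* Uniformly in $t$,
$$\sum_j(1+|t-z_j|/b)^{-2}\le2+2b/v\le c\theta^{-1/2}.$$
By (9) and (11), the contribution of $\bar f$ to $R_r$ has expectation at most
$$c\theta^{-1/2}E\max_j|a_j|\xi_{z_j}\le c\theta^{-1/2}\Big(\sum_j|a_j|^pE\xi_{z_j}^p\Big)^{1/p}\le cB\theta^{1/2}.$$
Together with Step 1, this proves (8).

For $n/(4A)<r<n$, put $R_r=\max_k|D_r^f(k)|$. This is at most $2r^{-1}\sum_i|f(X_i)-\int_0^1f|$. The second bound in (9), applied with $v=1$, gives $ER_r\le cB$.

For $r\le n/(4A)$, the admissible values of $h$ form an interval of $\nu$-measure $w_r$, and successive intervals are adjacent. Consequently,
$$|T^f(k,d)|\le\int_{m/(n\rho(t))}^{d/(n\rho(t))}|\mathcal D_h(t)|\,d\nu+\sum_{r<n}w_rR_r.$$
Since $|\mathcal D_h|\le B$, changing the limits to $m/n$ and $d/n$ costs at most $B\log A$. Finally,
$$\sum_{r<n}r^{-1}\theta_r^{1/(2p)}\le c,\qquad \sum_{n/(4A)<r<n}r^{-1}\le c.$$
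The lemma follows with $R=B\log A+\sum_{r<n}w_rR_r$. ∎

### 6.3. Proof of Theorem 1

**Upper bound.** The estimator is unchanged when the responses are divided by $\Delta$. We may therefore assume that
$$\Delta=1,\qquad (2^{1/p'}|f|_{p,q})^q\le K,\qquad \sigma^2\le Lm.$$
Put $\eta=m/n$. We may also assume that $\eta$ is below a small constant depending on $A,Q,\gamma$, since otherwise the claim is trivial for large $c_1$.

Let $k_0=\#\{i:X_i<\tau\}$ and $k_*=m\lfloor k_0/m\rfloor$. Put $\kappa=\min\{\tau_-,1-\tau_+\}/(2A)$. For a sufficiently large $M\ge1$, depending on $\gamma$, each of the following events has probability at least $1-\gamma/4$:
$$\kappa n\le k_0\le(1-\kappa)n, \tag{12}$$
$$R\le MB, \tag{13}$$
$$M^{-1}\le\frac{n|X_{(l)}-\tau|}{|l-k_0|+1}\le M\quad\text{for all }1\le l\le n. \tag{14}$$
For (12) use Chebyshev's inequality, and for (13) use Lemma 8 and Markov's inequality.

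For (14), note that the variables $F(X_i)-F(\tau)$ modulo 1 are independent and uniform. For $l>k_0$, their order statistic of rank $l-k_0$ is $F(X_{(l)})-F(\tau)$. Uniform order statistics are jointly distributed as $\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of standard exponential variables. By the strong law, $\sup_j\Gamma_j/j$ and $\sup_jj/\Gamma_j$ are finite almost surely. With (D), this gives (14) for $l>k_0$. The case $l\le k_0$ follows by reflection.

Work on the intersection of (12)–(14). Then $k_*\in\mathcal K$. Let $l\in\mathcal K$ satisfy
$$d:=|l-k_*|\ge2Mme^{K+y}, \tag{15}$$
where $y\ge0$ will be chosen below. Put $t_l=X_{(l)}$. Since $d/2\le|l-k_0|+1\le2d$, (14) gives
$$|X_{(k_*)}-\tau|\le M\eta,\qquad \frac1{2M}\le\frac{n|t_l-\tau|}{d}\le2M,\qquad |t_l-\tau|\ge\eta e^{K+y}. \tag{16}$$

*The step.* For all $r$ and $k$ we have $0\le D_r^{\mathrm{st}}(k)\le(1-|k-k_0|/r)_+$. Hence $D_r^{\mathrm{st}}(l)\le m/r$ for $r<d$. By (10) and (12), $D_r^{\mathrm{st}}(k_*)\ge1-m/r$ for $m\le r\le\kappa n/2$. As $m\sum_{r\ge m}r^{-2}\le2$, we get
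$$T^{\mathrm{st}}(k_*,d)\ge\log(d/m)-c,\qquad 0\le T^{\mathrm{st}}(l,d)\le2. \tag{17}$$
The first inequality holds for all $m\le d\le n$ and uses only (12).

*The errors.* Given the design, $D_r^\varepsilon(k)$ is centred normal with variance at most $2\sigma^2/r$. By Minkowski's inequality, $T^\varepsilon(k,d)$ has standard deviation at most
$$\sqrt2\,\sigma\sum_{r\ge m}r^{-3/2}\le5\sigma/\sqrt m. \tag{18}$$
Thus $Z_l=|T^\varepsilon(k_*,d)|+|T^\varepsilon(l,d)|$ satisfies $P(Z_l\ge x\mid X_1,\dots,X_n)\le4e^{-x^2/c}$.

*The background.* Apply Lemma 8 at $k_*$ and at $l$. By (6) and (16), replacing $X_{(k_*)}$ by $\tau$ in the resulting integral costs at most $p'(2M)^{1/p'}B$. Replacing $d/n$ by $|t_l-\tau|$, in the two integrals and in $\log(d/m)$, costs at most $(1+2B)\log(2M)$. With (13) and (17), we obtain
$$|T(k_*,d)|-|T(l,d)|\ge H(t_l)-c_*(1+B)-Z_l, \tag{19}$$
where $c_*$ depends also on $M$.

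By Lemma 7(a) and (16),
$$H(t_l)\ge y/q+(c^{-1}B^q-c)_+.$$
Because $q>1$, the right side exceeds $2c_*(1+B)$ for every $B\ge0$ once $y$ is large. For such $y$, (19) shows that $l$ can challenge $k_*$ only if $Z_l\ge H(t_l)/2$.

Let $N_x=\#\{l\in\mathcal K:t_l\in S_x\}$. The set $S_x$ is deterministic, and an interval $J$ contains at most $1+N(J)/m$ of the points $t_l$, $l\in\mathcal K$. Lemma 7(b) therefore gives
$$EN_x\le c(1+x)(1+Ae^{cx}).$$
Condition on the design and group the candidates by the integer part of $H(t_l)$. The probability that (12)–(14) hold and some $l$ satisfying (15) challenges $k_*$ is at most
$$\sum_{j\ge\lfloor y/q\rfloor}4e^{-j^2/c}\,EN_{j+1}.$$
This is at most $\gamma/4$ for large $y$.

Hence $\lambda(k_*)\le2Mme^{K+y}$ and (14) hold together with probability at least $1-\gamma$. Of the two points $\hat k$ and $k_*$, at least one challenges the other. So
$$|\hat k-k_*|\le\max\{\lambda(\hat k),\lambda(k_*)\}=\lambda(k_*).$$
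Now (14) gives $|\hat\tau-\tau|\le M(2Me^{K+y}+1)m/n$, which proves (a).

**Lower bound.** We compare two steps whose difference is nearly cancelled by a continuous function, as in Goldenshluger, Tsybakov and Zeevi (2006).

Suppose that $0\le u\le1$ has total variation at most 2, Lipschitz constant at most $1/\eta$ and integral at most $s$, where $s\ge\eta$. Then
$$\int_0^{1-h}|u(x+h)-u(x)|\,dx\le2\min\{h,s\},\qquad |u(x+h)-u(x)|\le\min\{1,h/\eta\}.$$
It follows that
$$\omega_u(h)^p\le2\min\{1,s/h\}\min\{1,h/\eta\}^{p-1},\qquad |u|_{p,q}^q\le2^{q/p}\Big\{\log\frac s\eta+\frac{p+p'}q\Big\}. \tag{20}$$

Now take
$$\eta=c_3(1+\sigma^2/\delta^2)/n,\qquad s=\min\{|Q|,\ \eta e^{K-(p+p')/q}\},$$
and set $\tau_0=\tau_-$ and $\tau_1=\tau_-+s$. If $s\le2\eta$, let $u=0$. Otherwise let
$$u(x)=\min\{1,\ (x-\tau_0)_+/\eta,\ (\tau_1-x)_+/\eta\}.$$
By (20), $|\delta u/2|_{p,q}\le C$. So both
$$g_0=\delta1_{[\tau_0,1]}-\delta u/2\qquad\text{and}\qquad g_1=\delta1_{[\tau_1,1]}+\delta u/2$$
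belong to $\mathcal G(C,\delta)$. They differ by at most $\delta$, on a set of length at most $2\eta$.

The squared Hellinger distance between the corresponding laws of $(X_1,Y_1)$ is therefore at most
$$4A\eta\min\{1,\delta^2/\sigma^2\}\le8Ac_3/n.$$
The total variation distance between the two samples is then at most $(8Ac_3)^{1/2}$. Choose $c_3$ so that this equals $1-2\gamma$. Every estimator errs by at least $s/2$ with probability at least $\gamma$ under $g_0$ or under $g_1$. Since $s/2\ge c_2r_n$, this proves (b). ∎

### 6.4. Proofs of Theorem 2 and Corollary 3

Here constants may depend also on $C$ and $\sigma$. Put $\Lambda=\log(n/m)$.

We always have $0\le T^{\mathrm{st}}(k,n)\le\Lambda$. On the event (12), whose complement has probability $O(1/n)$, (17) gives $T^{\mathrm{st}}(k_*,n)\ge\Lambda-c$. Lemma 8, (5) and Hölder's inequality give
$$\max_k|T^f(k,n)|\le C\Lambda^{1/q'}+R,$$
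and $ER\le c$ by (7). By (18), the variable $Z=\max_k|T^\varepsilon(k,n)|$ satisfies $EZ\le c(\log n/m)^{1/2}\le c$. Therefore
$$\big|\hat S-|\Delta|\big|\le C\Lambda^{-1/q}+\frac{c|\Delta|+R+Z}{\Lambda}+|\Delta|\,1\{(12)\text{ fails}\}. \tag{21}$$
Since $\Lambda^{-1/q}=(\log n)^{-1/q}+o(1/\log n)$, taking expectations proves the upper bound in Theorem 2.

For the lower bound, fix $\tau\in Q$. Let $\eta=1/(n\log^2n)$ and $u(x)=\min\{1,(x-\tau)_+/\eta\}$. The calculation leading to (20), now with total variation at most 1, gives $|u|_{p,q}^q\le\log(1/\eta)+p'/q$. Put
$$\Delta_n=2C\{\log(1/\eta)+p'/q\}^{-1/q}$$
and
$$g_0=\delta1_{[\tau,1]}+\Delta_nu/2,\qquad g_1=(\delta+\Delta_n)1_{[\tau,1]}-\Delta_nu/2. \tag{22}$$
For large $n$, both functions belong to the class in the theorem. They agree outside an interval of length $\eta$, so the total variation distance between the samples is at most $An\eta=A/\log^2n$. The maximal risk of any estimator is thus at least
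$$\frac{\Delta_n}2\Big(1-\frac A{\log^2n}\Big)=\frac C{(\log n)^{1/q}}+o\Big(\frac1{\log n}\Big).$$
This proves Theorem 2.

Corollary 3(a) follows from Theorem 1, because $K=(2^{1/p'}/\alpha)^q\log n$ and $1+\sigma^2/\delta_n^2$ is of order $(\log n)^{2/q}$.

For (b), let $\alpha>2$ and reject when $\hat S>\delta_n/2$. By (21), uniformly under the null hypothesis,
$$\hat S\le C\Lambda^{-1/q}+O_p(1/\Lambda).$$
Uniformly under the alternative, with probability tending to one,
$$\hat S\ge\delta_n(1-c/\Lambda)-C\Lambda^{-1/q}-O_p(1/\Lambda).$$
So both error probabilities tend to zero. If $\alpha<2$, then $\Delta_n\ge\delta_n$ for large $n$. The pair (22) with $\delta=0$ then consists of a null and an alternative whose total variation distance tends to zero. ∎

### 6.5. Proof of Theorem 4

The points $F(X_i)$ form a uniform design with the same ranks. The regression function on this design is
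$$f\circ F^{-1}+\Delta1_{[F(\tau),1]}.$$
By doubling, $F(Q)$ is bounded away from $0$ and $1$ in terms of $A$ and $Q$. By Theorem 1(a), it suffices to show that $|f\circ F^{-1}|_{p,p}\le c|f|_{p,p}$. Equivalently, writing $\mu$ for the design measure, we need
$$\iint\frac{|f(x)-f(y)|^p}{\mu([x\wedge y,x\vee y])^2}\,d\mu(x)\,d\mu(y)\le c|f|_{p,p}^p. \tag{23}$$
This is the invariance cited in Section 4, and we include a proof for completeness.

For a dyadic interval $I$, let $f_I$ be the Lebesgue mean of $f$ on $I$. Let $I^*$ be the union of $I$ and its neighbours of the same length in $[0,1]$, and put
$$o_I^p=|I|^{-2}\iint_{I^*\times I^*}|f(x)-f(y)|^p\,dx\,dy.$$
Then $\sum_Io_I^p\le c|f|_{p,p}^p$. Also, $|f_I-f_{I'}|\le2o_I$ when $I'$ is a child or a neighbour of $I$.

By continuity, for $x\in I$ we have $|f(x)-f_I|\le2\sum_{x\in J\subset I}o_J$, where the sum runs along a chain of dyadic intervals. A child carries at most the fraction $A/(1+A)$ of its parent's mass. Hölder's inequality therefore gives
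$$|f(x)-f_I|^p\le c\sum_{x\in J\subset I}o_J^p\,\{\mu(I)/\mu(J)\}^{1/2}.$$
Hence
$$e_I:=\frac1{\mu(I)}\int_I|f-f_I|^p\,d\mu\le c\sum_{J\subset I}o_J^p\,\{\mu(J)/\mu(I)\}^{1/2}.$$
Summing the geometric series over the ancestors of each $J$ gives $\sum_Ie_I\le c\sum_Jo_J^p$.

Two points $x<y$ with $2^{-j-1}<y-x\le2^{-j}$ lie in equal or adjacent dyadic intervals $I,I'$ of length $2^{-j}$. The interval $[x,y]$ contains a dyadic interval of length $2^{-j-2}$, so $\mu([x,y])\ge c^{-1}\max\{\mu(I),\mu(I')\}$. The pairs of this kind in $I\times I'$ contribute at most $c(o_I^p+e_I+e_{I'})$ to (23). Summing over $j$, $I$ and $I'$ proves (23). ∎

### 6.6. Proofs of Propositions 5 and 6

For Proposition 5, we use logarithmic spikes of the kind introduced by Moser (1971). Let $b>0$ be smaller than every distance between distinct design points. For a design point $z$ and an integer $N\ge1$, put
$$u_z(x)=\frac1N\sum_{j=1}^N\Big(1-\frac{|x-z|}{2^{-j}b}\Big)_+.$$
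This function equals $1$ at $z$ and $0$ at every other design point. Apply (20) to each tent, with $s=\eta=2^{-j}b$, and sum over $j$. This gives
$$\sup_h\omega_{u_z}(h)\le c/N,\qquad \int\omega_{u_z}\,d\nu\le c.$$
Hence $|u_z|_{p,q}\le cN^{-1/q'}$.

Let $u$ be the sum of the $u_z$ over the distinct design points in $[\tau_-,\tau_+)$. Choose $N$ so large that $\delta|u|_{p,q}\le C$. Then $\delta1_{[\tau_-,1]}-\delta u$ and $\delta1_{[\tau_+,1]}$ have the stated properties. ∎

For Proposition 6, suppose first that $\vartheta<1$, and normalize $\Delta=1$. Then $B\le1$, and (5) gives
$$H(t)\ge(1-\vartheta)\log(|t-\tau|/\eta).$$
With $K=0$, the set $S_x$ lies in a single interval of length $2\eta e^{x/(1-\vartheta)}$. These facts replace Lemma 7 in Section 6.3. The rest of that proof applies, with $y/q$ replaced by $(1-\vartheta)y$.

If $\vartheta\ge1$, let $u=1_{[\tau_-,\tau_+)}$. Then $|\delta u/2|_{p,\infty}\le2^{-1/p'}\delta\le C$, and
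$$\delta1_{[\tau_-,1]}-\delta u/2=\delta1_{[\tau_+,1]}+\delta u/2.$$
The same function thus has two representations with different jump points. ∎
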